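# MuonAny: A Mixed-LMO Distributed Algorithm That Attains the Tuned Rate of Every Geometry at One Point

Claude

*Autonomous unpublished manuscript*

## Abstract

MuonMix assigns each weight matrix to either the spectral-norm or the max-norm linear minimization oracle (LMO), and its convergence theorem covers that one assignment. We show that no choice is needed. We give an algorithm that gathers each matrix at most once per $p$ steps and returns a single point attaining the tuned $T^{-1/4}$ rate for all assignments simultaneously. The leading term has no logarithm, no dependence on the failure probability or on $p$, and, for the spectral and max norms, no dependence on the number of shards. It matches a lower bound for finite-variance noise. The result holds for any countable family of norms with known smoothness constants, and the size of the family does not enter the bound. Knowing only upper bounds on these constants affects only lower-order terms. In contrast, MuonMix can miss the simultaneous guarantee by a polynomial factor in the dimension, whichever assignment it uses.

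## 1 Introduction

Muon (Jordan et al., 2024) moves a weight matrix along the spectral-norm LMO, and Signum (Bernstein et al., 2018) moves it along the max-norm LMO. When the matrix is split into an $r\times c$ grid of shards, only the first requires a gather. MuonBP (Khaled et al., 2025) gathers once every $p$ steps, and MuonMix (Anonymous, 2026) also switches some of the $H$ layers to sign updates.

Theorem 1 of the MuonMix paper fixes an assignment. It shows that, with probability $1-\delta$, some iterate has a small sum of layerwise dual gradient norms. The leading contribution of the spectral layers is

$$\kappa\left(10\sqrt{rc}+\frac{8C_2}{C_1}\sqrt{\log\frac{2HT}{\delta}}\right)\left(\frac{\Delta\,\widehat L_{BP}\,(\sum_\ell\sigma_\ell)^2}{T}\right)^{1/4}.\tag{1}$$

Here $\kappa\ge1$ is a ratio of step sizes, $C_2/C_1$ is a norm-equivalence constant, and $\widehat L_{BP}$ is a harmonic mean of full and block smoothness. The sign layers contribute a similar term without $\sqrt{rc}$.

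For the spectral norm alone, the optimal rate is now known (Zhang & Lin, 2026; Hübler et al., 2026). But the spectral and sign guarantees use different dual norms and are in general incomparable. They also call for different amounts of averaging, and a move in one geometry invalidates the gradient average being collected for the other. It is therefore not clear that one point can satisfy both without a larger budget.

**Our approach.** We measure all geometries by the decrease in loss they offer per sample. The algorithm enlarges its batch until some geometry can pay for the samples spent, and then moves in that geometry. If none can, the current point is nearly stationary in all of them. Our results are as follows.

- One returned point attains the tuned rate in every geometry of a family, with no dependence on the size of the family when the constants are known (Theorem 1).
- For each fixed assignment, this removes $\sqrt{rc}$, $\kappa$ and the logarithm from (1), replaces $C_2/C_1$ by its square root, and replaces $\widehat L_{BP}$ by the unsharded smoothness.
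- One run covers all orthogonally invariant and all entrywise symmetric norms. With a much larger lower-order term, it covers arbitrary norms (Theorem 2).
- The leading term is optimal for every assignment (Theorem 3), and no sharper analysis of MuonMix can give the simultaneous guarantee (Proposition 1).

## 2 Related Work and Preliminaries

### 2.1 Related Work

**LMO-based optimization.** Pethick et al. (2025), Kovalev (2025) and Riabinin et al. (2025) analyze LMO methods in a fixed norm. The high-probability argument for MuonMix follows Hao et al. (2025). Zhang & Lin (2026) prove that $\Theta(\min\{a,b\}\Delta L\sigma^2/\epsilon^4)$ samples are necessary and sufficient for large $a\times b$ matrices in spectral geometry with finite nuclear-norm variance. Hübler et al. (2026) obtain related bounds. These are the closest rate results, and each concerns one norm chosen in advance.

**Choosing a geometry.** LionMuon (Bolatov et al., 2026) alternates spectral and sign steps, and Muon-LoGo (Shen & Li, 2026) triggers gathers on demand. Naganuma et al. (2026) route each layer by comparing one-step decreases, and treat guarantees for the whole trajectory as a separate question. Simultaneous bounds over many norms are known in online convex optimization (Foster et al., 2017). We know of no published counterpart for stochastic nonconvex stationarity.

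**Adaptive methods.** Our algorithm borrows growing batches from Byrd et al. (2012), curvature-weighted greedy selection from Nutini et al. (2015), and doubling of smoothness estimates from Nesterov (2012). Noisy acceptance tests appear in Paquette & Scheinberg (2020), and gradient sampling along a step in Zhang et al. (2020). Attia & Koren (2024) and Khaled & Jin (2024) match tuned Euclidean SGD up to logarithms, without the noise level that we require. Our additional ingredient is a stopping statistic that is monotone on accurate batches. It charges the wasted samples of all geometries to one random variable, which avoids a union bound over geometries or iterations.

### 2.2 Preliminaries

**Problem setup.** We minimize a differentiable function $f$ of $H$ matrices $\mathbf x=(\mathbf x^1,\dots,\mathbf x^H)$, with $\Delta=f(\mathbf x_0)-\inf f<\infty$. Each of $T$ steps supplies one stochastic gradient at a chosen point. Function values are not used.

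**Notation.** Layer $\ell$ has a countable family $\mathcal K_\ell$ of norms $\|\cdot\|_k$, called geometries, with duals $\|\cdot\|_{k*}$. Put
$$d_{\ell k}=\max\{\|u\|_F^2:\|u\|_k\le1\},\qquad\text{so that}\quad\|g\|_{k*}\le\sqrt{d_{\ell k}}\,\|g\|_F .$$
We set $p_k=1$ for the block spectral and max norms, whose LMOs are local to each shard, and $p_k=p$ otherwise. An *assignment* picks one $k_\ell\in\mathcal K_\ell$ for each layer.

**Linear minimization oracle.** $\mathrm{LMO}_k(g)$ is a point $u$ of the unit ball with $\langle g,u\rangle=-\|g\|_{k*}$. As in the MuonMix theorem, LMOs are exact.

Table 1: The three geometries of MuonMix on an $a\times b$ layer with equal shards.

| Geometry | Dual norm | $d_{\ell k}$ | $p_k$ |
|---|---|---|---|
| spectral | nuclear norm | $\min\{a,b\}$ | $p$ |
| block spectral | sum of shard nuclear norms | $rc\min\{a/r,b/c\}$ | $1$ |
| max | entrywise $\ell_1$ | $ab$ | $1$ |

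## 3 Proposed Algorithm

### 3.1 Algorithm Description

Each layer runs its own copy of Algorithm 1. A training step queries the concatenation of the points requested by the copies. We describe one copy and omit $\ell$.

For each geometry, the algorithm receives a noise level $\nu_k=\sqrt{d_k}\,\sigma$ and a bound $\bar L_k$ on the smoothness constant $L_k$ (see Section 3.2). It also receives a set $\mathcal U$ of at most $U$ geometries whose bounds may be loose. For $k\notin\mathcal U$ we take $L_k=\bar L_k$. Thus $U=0$ means that the constants are known, as they are in the MuonMix theorem.

The numbers $Q$ and $z$ are given in (3) below. Let $\bar n$ be the largest power of four that is at most $T/Q$, and put
$$\rho_k(n)=\frac{8\nu_k}{\sqrt n},\qquad \omega_k=\frac{z\nu_k}{\sqrt{\bar n}}.$$
The algorithm maintains estimates $\widehat L_k$ and a target decrease per sample $\lambda$. Their current values determine a threshold, a batch size and a step size:

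$$\begin{aligned}
\epsilon_k&=\max\Big\{4(\lambda\widehat L_k\nu_k^2)^{1/4},\ 2(\lambda p_k\widehat L_k)^{1/2},\ (\lambda\bar L_k)^{1/2},\ \omega_k\Big\},\\
n_k&=\text{the largest power of four at most }\min\{\bar n,\ \epsilon_k^2/(\lambda\widehat L_k)\},\\
\eta_k&=\lambda n_k/\epsilon_k .
\end{aligned}\tag{2}$$

$\mathrm{Batch}(x,n)$ denotes the average of $n$ fresh stochastic gradients at $x$.

**Algorithm 1: MuonAny (one layer).** Return $\hat x$ as soon as the next batch would exceed the total budget $T$.

1. *Initialize.* Set $\widehat L_k=\bar L_k/\bar n$ for $k\in\mathcal U$, and $\widehat L_k=\bar L_k$ otherwise. Set $\hat x=x_0$, $g=\mathrm{Batch}(x_0,\bar n)$ and $\lambda=\sup_k(\|g\|_{k*}-\omega_k)_+^2/\bar L_k$. If $\lambda\in\{0,\infty\}$, return $x_0$.
2. *Start a phase.* Halve $\lambda$ and set $x=x_0$.
3. *Search.* For $n=1,4,\dots,\bar n$, draw $g=\mathrm{Batch}(x,n)$. Geometry $k$ *fires* if
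$$n\ge n_k\quad\text{and}\quad\|g\|_{k*}+3\rho_k(n)>17\epsilon_k .$$
As soon as some geometry fires, take the first such $k$, set $u=\mathrm{LMO}_k(g)$, and go to Step 4. If none fires at any $n$, set $\hat x=x$ and go to Step 2.
4. *Test curvature.* If $k\notin\mathcal U$, go to Step 5. Otherwise, for $m=n_k,4n_k,\dots,\bar n$:
   - Let $g'$ average $m$ fresh gradients, with $m/n_k$ at each point $x+(i/n_k)\eta_ku$, $0\le i<n_k$.
   - Let $g''=\mathrm{Batch}(x,m)$.
   - If $\langle g'-g'',u\rangle-6\rho_k(m)\le3\epsilon_k$, go to Step 5.

   If no $m$ passes, the test *fails*: double $\widehat L_k$ and go to Step 3.
5. *Move.* Set $x=x+\eta_ku$ and go to Step 3.

**Communication cost.** Gradient averages are kept shard by shard. A nonlocal norm is evaluated only on batches of size at least $p$, by Lemma A.1. Hence each layer uses at most $T/p$ gathers and $T/p$ scatters. A layer with only local geometries uses none. The local norms and the test add a constant number of scalar all-reduces per batch.

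### 3.2 Convergence Analysis

**Assumption 1 (Layerwise smoothness).** For every $\ell$, $k\in\mathcal K_\ell$, $\mathbf x$ and $\mathbf y$,
$$\|\nabla_\ell f(\mathbf x)-\nabla_\ell f(\mathbf y)\|_{k*}\le L_{\ell k}\|\mathbf x^\ell-\mathbf y^\ell\|_k,\qquad 0<L_{\ell k}\le\bar L_{\ell k}.$$

By equivalence of norms, this holds for every geometry once it holds for one, with explicit bounds $\bar L_{\ell k}$. It therefore describes the same functions as the MuonMix assumption. It forces $f$ to be a sum of functions of single layers (Appendix A.4). Their initial gaps $\Delta_\ell$ satisfy $\sum_\ell\Delta_\ell=\Delta$.

**Assumption 2 (Layerwise noise).** Given the past, the gradient noise $e_t^\ell$ has mean zero. For known $\sigma_\ell>0$, either (a) $\|e_t^\ell\|_F\le\sigma_\ell$ almost surely, or (b) its conditional second moment in Frobenius norm is at most $\sigma_\ell^2$.

The MuonMix noise assumption implies (a), because each dual norm in Table 1 dominates the Frobenius norm. In the two cases we set

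$$\begin{aligned}
\text{(a)}\quad&Q=120\big[(U+1)\log_2T+\log(2H/\delta)\big],&&z=\max\big\{8,\sqrt{2\log(16HQ/\delta)}\big\},\\
\text{(b)}\quad&Q=120\big[(U+1)\log_2T+H/\delta\big],&&z=\sqrt{8HQ/\delta}.
\end{aligned}\tag{3}$$

**Theorem 1 (Convergence of MuonAny).** *Suppose Assumptions 1 and 2 hold, $\delta\in(0,1)$ and $T\ge4pQ$. With probability at least $1-\delta$, the returned point satisfies, simultaneously for all layers $\ell$ and all $k\in\mathcal K_\ell$,*

$$\|\nabla_\ell f(\hat{\mathbf x})\|_{k*}\le190\left(\frac{\Delta_\ell L_{\ell k}\nu_{\ell k}^2}{T}\right)^{1/4}+250\sqrt{\frac{\Delta_\ell\,(p_kL_{\ell k}+\bar L_{\ell k})}{T}}+36\,z\,\nu_{\ell k}\sqrt{\frac QT}.\tag{4}$$

*On the same event, every assignment $(k_1,\dots,k_H)$ satisfies*

$$\begin{aligned}
\sum_\ell\|\nabla_\ell f(\hat{\mathbf x})\|_{k_\ell*}\le{}&190\left(\frac\Delta T\right)^{1/4}\Big(\sum_\ell\big(L_{\ell k_\ell}d_{\ell k_\ell}\sigma_\ell^2\big)^{1/3}\Big)^{3/4}\\
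&+250\sqrt{\frac\Delta T\sum_\ell\big(p_{k_\ell}L_{\ell k_\ell}+\bar L_{\ell k_\ell}\big)}+36z\sqrt{\frac QT}\sum_\ell\nu_{\ell k_\ell}.
\end{aligned}\tag{5}$$

**Discussions.** First, we compare leading terms for one assignment. Within a group of layers, Hölder's inequality gives
$$\Big(\sum_\ell(L_\ell d_\ell\sigma_\ell^2)^{1/3}\Big)^3\le\max_\ell d_\ell\cdot\sum_\ell L_\ell\cdot\Big(\sum_\ell\sigma_\ell\Big)^2.$$
Also $\sqrt{d_\ell}\le C_2/C_1$. A block smoothness constant is a valid spectral one, so we may take $\sum_\ell L_\ell\le\widehat L_{BP}$. The whole coefficient in (1) is therefore replaced by $190\sqrt{C_2/C_1}$ or less, and likewise for the sign layers. The period $p$ may grow like $\sqrt T$ without changing the rate.

Second, the simultaneous conclusion improves on what the optimal single-norm results give. Suppose one layer must satisfy $\|\nabla f\|_{k*}\le\tau_k$ for every $k$, and let $L_k$ be the least smoothness constants. One can apply the single-norm bound to the merged dual norm $\max_k\|\cdot\|_{k*}/\tau_k$. Its smoothness constant is at least $\max_kL_k/\tau_k^2$, and its noise level is $\max_k\nu_k/\tau_k$. Theorem 1 thus lowers the leading sample bound from at least
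$$\Delta\cdot\max_k\frac{L_k}{\tau_k^2}\cdot\max_k\frac{\nu_k^2}{\tau_k^2}\qquad\text{to}\qquad O\Big(\Delta\max_k\frac{L_k\nu_k^2}{\tau_k^4}\Big).$$
Meeting all targets costs, up to a constant, what the hardest one costs alone. On an $a\times a$ layer with equal spectral and max-norm smoothness and $\tau_k\propto d_k^{1/4}$, the saving is a factor of order $\sqrt a$.

Third, the algorithm is never given $\Delta$ or $\Delta_\ell$. The quantities $\bar L_{\ell k}$, $U$, $p$ and $\delta$ occur only in terms of order $\widetilde O(T^{-1/2})$. We have not optimized the numerical constants, and we do not claim that (5) is smaller than the MuonMix bound at every finite $T$.

### 3.3 Beyond Per-Layer Optimizer Selection

The guarantee extends to norms that are never listed in the input. Take $H=1$, and suppose $\nabla f$ is $\bar L$-Lipschitz in Frobenius norm. For any norm $\|\cdot\|$, let $L$ be the least smoothness constant of $f$ in that norm, and let $d$ be the squared Frobenius radius of its unit ball. Define
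$$\mathcal R(\|\cdot\|)=190\left(\frac{\Delta Ld\sigma^2}{T}\right)^{1/4}+250\sqrt{\frac{\Delta(pL+d\bar L)}{T}}+36z\sigma\sqrt{\frac{dQ}{T}}.$$
The *distortion* of a norm is the ratio of its maximum to its minimum on the Frobenius unit sphere.

**Theorem 2 (All norms at one point).** *Suppose Assumption 2 holds and $T\ge4pQ$. In each case below, Algorithm 1 can be run with a family of update sets that does not depend on $f$, so that the conclusion holds with probability at least $1-\delta$.*

1. *With $U=8(ab)^2$, we have $\|\nabla f(\hat x)\|_*\le8\mathcal R(\|\cdot\|)$ simultaneously for all orthogonally invariant norms and all norms invariant under permutations and sign changes of the entries.*
2. *For $R\ge1$ and $U=(1+6R)^{ab}$, we have $\|\nabla f(\hat x)\|_*\le2\mathcal R(\|\cdot\|)$ simultaneously for all norms of distortion at most $R$.*

**Geometric interpretation.** Part 1 includes every Schatten, Ky Fan and $\ell_q$ norm. One singular value decomposition and one sort provide all the LMOs it needs.

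In part 2, take $R=\bar L=\log T$. The algorithm then needs no smoothness information. For every fixed $f$ that is bounded below and has a Lipschitz gradient, and every fixed norm, its bound is
$$380\,(\Delta Ld\sigma^2/T)^{1/4}+o(T^{-1/4}).$$
This statement is asymptotic, since the overhead is exponential in the dimension.

Both part 2 and Theorem 1 may be applied to a whole network viewed as a single layer. In that form they allow interactions between weight matrices, which Assumption 1 otherwise excludes.

## 4 Lower Bounds

The first bound applies to algorithms that know the assignment and all constants and communicate without limit.

**Theorem 3 (Optimality for every assignment).** *There is a universal $c_0>0$ with the following property. Fix positive $\Delta_\ell,\Lambda_\ell,\sigma_\ell$ and an integer $T\ge\max_\ell\sigma_\ell^2/(\Delta_\ell\Lambda_\ell)$. Suppose each layer has sufficiently many entries, and use the geometries of Table 1. There is a random instance satisfying Assumptions 1 and 2(b), with layer gaps at most $\Delta_\ell$ and $L_{\ell k}=d_{\ell k}\Lambda_\ell$, such that for every assignment and every randomized algorithm using $T$ stochastic gradients,*
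$$\sum_\ell\|\nabla_\ell f(\hat{\mathbf x})\|_{k_\ell*}\ge c_0\sum_\ell\left(\frac{\Delta_\ell L_{\ell k_\ell}\nu_{\ell k_\ell}^2}{T}\right)^{1/4}$$
*with probability at least $1/3$.*

For a given assignment, the $\Lambda_\ell$ can realize any smoothness constants. Choosing $\Delta_\ell\propto(L_{\ell k_\ell}\nu_{\ell k_\ell}^2)^{1/3}$ gives the leading term of (5).

The second bound shows that a change of algorithm was necessary.

**Proposition 1 (No fixed assignment suffices).** *Run exact-LMO MuonMix on one $a\times a$ layer with exact gradients, $p=1$, $x_0=0$, $\mathrm{LMO}(0)=0$ and $T\ge\sqrt a$. For either assignment, any step size and any momentum, there is an $f$ with gap at most $1$, spectral smoothness at most $1$ and max-norm smoothness at most $a$, such that*
$$\min_{0\le t\le T}\ \max\Big\{\|\nabla f(x_t)\|_{\rm nuc},\ \frac{\|\nabla f(x_t)\|_1}{\sqrt a}\Big\}\ge\frac{a^{1/4}}{2\sqrt T}.$$

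On the same class, Theorem 1 with a sufficiently small input $\sigma$ bounds this maximum by $354/\sqrt T$.

## 5 Conclusion

In the setting of MuonMix, the guarantees of different geometries need not be traded against each other. One run with the same gather period attains all of them at one point, with a leading term that is optimal for every assignment under finite variance. Our results are theoretical and assume exact LMOs and known noise levels. The lower bound concerns high-dimensional, finite-variance problems; we do not prove it for the smaller class with almost surely bounded noise. We leave open the best dependence of the lower-order term on $U$.

## Appendix A: Proof of Theorem 1

We analyze one copy of the algorithm in a more general setting. Let $f$ be continuously differentiable on a finite-dimensional Euclidean space, with gap $\Delta$. A geometry is now a compact update set $C_k=-C_k$, with seminorm $\|g\|_{k*}=\max_{u\in C_k}\langle g,u\rangle$ and a measurable LMO over $C_k$. We assume
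$$\langle\nabla f(x+tu)-\nabla f(x),u\rangle\le L_kt\qquad\text{for all }x,\ t\ge0,\ u\in C_k,\tag{A.1}$$
where $0\le L_k\le\bar L_k$, $\bar L_k>0$, and $L_k=\bar L_k$ outside $\mathcal U$.

We also assume that some inner-product norm $|\cdot|$ satisfies $\|e\|_{k*}\le\nu_k|e|$ for all $e$ and $k$. The noises are martingale differences, with either (a) $|e_t|\le1$ or (b) $\mathbb E[|e_t|^2\mid\text{past}]\le1$.

**Theorem A.1.** *In this setting, use (3) with $H=1$, and let $T\ge4pQ$. With probability at least $1-\delta$, bound (4) holds for every $k$.*

### A.1 Parameters and the Joint Noise Event

Note that $T/(4Q)<\bar n\le T/Q$, $\bar n\ge p$ and $z\ge8$.

**Lemma A.1.** *The parameters in (2) satisfy*
$$n_k\ge p_k,\qquad\rho_k(n_k)\le\epsilon_k,\qquad\eta_k\le\epsilon_k/\widehat L_k,\qquad L_k\eta_k/n_k\le\epsilon_k.$$

*Proof.* We have $\epsilon_k^2/(\lambda\widehat L_k)\ge4p_k$, so $n_k$ is well defined. If $n_k=\bar n$, then $n_k\ge p_k$ and $\rho_k(n_k)\le\omega_k\le\epsilon_k$. Otherwise $n_k>\epsilon_k^2/(4\lambda\widehat L_k)\ge p_k$, and
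$$n_k\epsilon_k^2>\frac{\epsilon_k^4}{4\lambda\widehat L_k}\ge64\nu_k^2 .$$
The third claim follows from $n_k\le\epsilon_k^2/(\lambda\widehat L_k)$, and the fourth from $\lambda L_k\le\epsilon_k^2$. ∎

Number the batches $j=1,2,\dots$, counting $g'$ and $g''$ separately. The size $b_j\le\bar n$ of batch $j$ is determined by the past, and $\sum_jb_j\le T$. Let $\bar e_j$ be its average noise, and put
$$Z_j=\sqrt{b_j}\,|\bar e_j|,\qquad X_j=\frac{Z_j}{8}\,\mathbf 1\{Z_j>8\},\qquad W=\sum_jb_jX_j.$$
Call a batch *good* if $X_j=0$. Otherwise $X_j>1$. In either case,
$$\|\bar e_j\|_{k*}\le\rho_k(b_j)(1+X_j)\qquad\text{for every }k.\tag{A.2}$$

**Lemma A.2.** *With probability at least $1-\delta$, we have $W\le T/30$, and every batch of size $\bar n$ satisfies $\|\bar e_j\|_{k*}\le\omega_k$ for all $k$.*

*Proof.* Write $\mathbb E_j$ and $\mathbb P_j$ for conditioning on the history before batch $j$.

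*Case (a).* We use Theorem 3.5 of Pinelis (1994): a sum of $b$ Hilbert-space martingale differences of norm at most one has norm at least $t\sqrt b$ with probability at most $2e^{-t^2/2}$. Thus $\mathbb P_j(Z_j\ge t)\le2e^{-t^2/2}$. Integrating this tail gives $\mathbb E_je^{Z_j^2/4}\le3$.

For $t>8$ we have $t/8\le t^2/4-15$. Hence $\mathbb E_j(e^{X_j}-1)\le3e^{-15}\le1/64$. With $\theta_j=b_j/\bar n\le1$, convexity gives
$$\mathbb E_je^{\theta_jX_j}\le1+\theta_j/64\le e^{\theta_j/64}.$$
So $\exp\sum_j\theta_j(X_j-1/64)$ has expectation at most one. By Markov's inequality, with probability at least $1-\delta/2$,
$$W\le T/64+\bar n\log(2/\delta)\le T/64+T/120\le T/30 .$$

*Case (b).* Orthogonality of martingale differences gives $\mathbb E_jZ_j^2\le1$. Both $X_j$ and $X_j^2$ are at most $Z_j^2/64$. Thus $\sum_jb_j\mathbb E_jX_j\le T/64$, and the martingale $\sum_jb_j(X_j-\mathbb E_jX_j)$ has variance at most $\bar nT/64$. By Chebyshev's inequality, it exceeds $T/60$ with probability at most $57\bar n/T\le\delta/2$. Otherwise $W\le T/64+T/60\le T/30$.

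In both cases, $\mathbb P_j(Z_j>z)\le\delta/(8Q)$, and fewer than $4Q$ batches have size $\bar n$. Summing these conditional probabilities shows that all such batches have $Z_j\le z$, except with probability $\delta/2$. ∎

The rest of the argument is deterministic and takes place on this event.

### A.2 Descent Analysis

A *round* is one search together with the test and move that may follow it. Its *cost* is the number of samples it uses. If the search ends at size $n$ and the test at size $m$, then
$$\text{cost}\le\tfrac43n+\tfrac83m\le4\bar n,\tag{A.3}$$
where $m=0$ if there is no test.

When $k$ fires with direction $u$, define
$$\chi=\frac1{n_k}\sum_{i=0}^{n_k-1}\big\langle\nabla f\big(x+\tfrac i{n_k}\eta_ku\big)-\nabla f(x),\,u\big\rangle .$$
For every $m$, this is the noiseless value of $\langle g'-g'',u\rangle$. By (A.1) and Lemma A.1,
$$\chi\le\frac{L_k\eta_k}2\le\frac{L_k}{2\widehat L_k}\,\epsilon_k.\tag{A.4}$$

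**Lemma A.3.** *Suppose a round moves from $x$ to $x^+$, and let $W'$ be the contribution of its batches to $W$. Then*
$$\text{cost}\le\frac{4\,(f(x)-f(x^+))}{\lambda}+15W'.$$

*Proof.* Let $k$ be the geometry used, and omit its index from $\epsilon$, $\eta$ and $\rho$.

*Length of the search.* Suppose $n>n_k$. Geometry $k$ was eligible at size $n/4$ but did not fire, so the statistic $\|g\|_{k*}+3\rho(\cdot)$ increased strictly from size $n/4$ to size $n$.

Put $h=\|\nabla f(x)\|_{k*}$. If both batches were good, the statistic would be at most $h+4\rho(n)$ at size $n$, and at least $h+2\rho(n/4)=h+4\rho(n)$ at size $n/4$. This is impossible. So one of the two batches contributes at least $n/4$ to $W$. In all cases $n\le n_k+4W_{\rm s}$, where $W_{\rm s}$ is the contribution of the search.

*Length of the test.* Suppose $m>n_k$. The test statistic decreased strictly from size $m/4$ to size $m$. If the four batches involved were good, it would be at least $\chi-8\rho(m)$ at size $m$, and at most $\chi-4\rho(m/4)=\chi-8\rho(m)$ at size $m/4$. This is again impossible. In all cases $m\le n_k+4W_{\rm t}$, where $W_{\rm t}$ is the contribution of the test. By (A.3),
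$$\text{cost}\le4n_k+11W'.\tag{A.5}$$

*Decrease.* Let $X,X',X''$ be the values of $X_j$ for the last search batch and the last two test batches. Set $X'=X''=0$ if there is no test. These batches have size at least $n_k$, so their radii $\rho$ are at most $\epsilon$. The firing condition and (A.2) give
$$\langle\nabla f(x),u\rangle\le-\|g\|_{k*}+\epsilon(1+X)\le-(13-X)\epsilon .$$
Passing the test gives
$$\chi\le3\epsilon+6\epsilon+(2+X'+X'')\epsilon=(11+X'+X'')\epsilon .$$
If there is no test, then $\widehat L_k=L_k$, and the same bound follows from (A.4).

Integrate (A.1) over each of the $n_k$ equal pieces of the step, and apply Lemma A.1:
$$f(x^+)-f(x)\le\eta\big(\langle\nabla f(x),u\rangle+\chi\big)+\frac{L_k\eta^2}{2n_k}\le-\eta\epsilon\,(1-X-X'-X'').$$
Now $\eta\epsilon=\lambda n_k$ and $n_k(X+X'+X'')\le W'$. Therefore $n_k\le(f(x)-f(x^+))/\lambda+W'$. Substituting into (A.5) proves the lemma. ∎

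### A.3 Failed Tests and Recorded Points

**Lemma A.4.** *At all times $\widehat L_k\le\max\{L_k,\bar L_k/\bar n\}$. At most $U\log_2T$ tests fail.*

*Proof.* A failed test does not pass at $m=\bar n$, so $\chi>3\epsilon_k-2\omega_k\ge\epsilon_k$. By (A.4), $2\widehat L_k<L_k$. Thus the doubled estimate is still below $L_k\le\bar L_k$. Each $k\in\mathcal U$ starts at $\bar L_k/\bar n$, so it is doubled at most $\log_2\bar n$ times. ∎

Define
$$E_k(\lambda)=4(\lambda L_k\nu_k^2)^{1/4}+2\sqrt{\lambda(p_kL_k+\bar L_k)}+\omega_k .$$

**Lemma A.5.** *If $\hat x$ is recorded at target $\lambda$, in Step 1 or Step 3, then $\|\nabla f(\hat x)\|_{k*}\le18E_k(\lambda)$ for every $k$.*

*Proof.* In Step 1, the definition of $\lambda$ gives $\|\nabla f(x_0)\|_{k*}\le(\lambda\bar L_k)^{1/2}+2\omega_k$, which suffices.

In Step 3, every geometry is eligible at size $\bar n$ and none fires. Hence $\|\nabla f(\hat x)\|_{k*}\le17\epsilon_k+\omega_k\le18\epsilon_k$.

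It remains to show $\epsilon_k\le E_k(\lambda)$. This is immediate if $\widehat L_k\le L_k$. Otherwise $\widehat L_k=\bar L_k/\bar n$ by Lemma A.4. Then $p_k\widehat L_k\le\bar L_k$, and
$$4(\lambda\widehat L_k\nu_k^2)^{1/4}=\Big(2(\lambda\bar L_k)^{1/2}\rho_k(\bar n)\Big)^{1/2}\le\max\big\{2(\lambda\bar L_k)^{1/2},\ \omega_k\big\}.\qquad∎$$

### A.4 Summing over All Steps

*Proof of Theorem A.1.* Let $\lambda_0$ be the target computed in Step 1. Integrating (A.1) along $\mathrm{LMO}_k(\nabla f(x_0))$ gives $\|\nabla f(x_0)\|_{k*}^2\le2\bar L_k\Delta$. The first batch has error at most $\omega_k$, so $\lambda_0\le2\Delta$. If $\lambda_0=0$, Lemma A.5 proves the theorem.

Otherwise phase $i\ge1$ uses $\lambda_i=2^{-i}\lambda_0$. Suppose the budget runs out in phase $J$. The returned point was recorded at target $\lambda_{J-1}$. We claim that
$$\lambda_{J-1}\le48\Delta/T.\tag{A.6}$$

If $J-1\ge\log_2T$, this follows from $\lambda_0\le2\Delta$. Suppose instead that $J-1<\log_2T$. A round without a move ends a phase, fails a test, or is the final unfinished round. By Lemma A.4, there are at most $(U+1)\log_2T+1$ such rounds. Each costs at most $4\bar n$, even if we include the batch that could not be drawn. Together with Step 1, they cost at most
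$$9\bar n(U+1)\log_2T\le9T/120.$$

Each phase starts at $x_0$, so its decreases sum to at most $\Delta$. Lemmas A.2 and A.3 give
$$T\le\sum_{i=1}^J\frac{4\Delta}{\lambda_i}+15W+\frac{9T}{120}\le\frac{16\Delta}{\lambda_{J-1}}+\frac{2T}3,$$
which proves (A.6).

By Lemma A.5, $\|\nabla f(\hat x)\|_{k*}\le18E_k(48\Delta/T)$ for all $k$. Finally, $72\cdot48^{1/4}<190$, $36\sqrt{48}<250$, and $\omega_k\le2z\nu_k\sqrt{Q/T}$. ∎

*Proof of Theorem 1.* By Assumption 1, $\nabla_\ell f(\mathbf x)$ depends only on $\mathbf x^\ell$. Let $f_\ell(y)$ be the change in $f$ when layer $\ell$ of $\mathbf x_0$ is replaced by $y$. The function $f(\mathbf x)-\sum_\ell f_\ell(\mathbf x^\ell)$ has zero gradient, so it equals $f(\mathbf x_0)$. The gaps $\Delta_\ell=-\inf f_\ell$ therefore sum to $\Delta$.

Copy $\ell$ observes $\nabla f_\ell$ with martingale-difference noise, whatever the other copies query. Apply Theorem A.1 to it with $C_k$ the unit ball of $\|\cdot\|_k$, with $|e|=\|e\|_F/\sigma_\ell$, and with failure probability $\delta/H$. A union bound over layers gives (4).

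To obtain (5), sum (4) over layers. Use Hölder's inequality with exponents $4$ and $4/3$ for the first term, and Cauchy–Schwarz for the second. ∎

## Appendix B: Proof of Theorem 2

For each update set $C_k$ below, let $D_k=\max_{u\in C_k}\|u\|_F$. Put $k$ in $\mathcal U$, and use $\nu_k=\sigma D_k$, $\bar L_k=\bar LD_k^2$ and $p_k=p$. Let $L_k$ be the least nonnegative constant in (A.1). Work on the event of Theorem A.1, and write $g=\nabla f(\hat x)$.

If a norm satisfies $\|u\|\le t$ on $C_k$, then $L_k\le Lt^2$ and $D_k\le\sqrt d\,t$. Hence
$$\|g\|_{k*}\le t\,\mathcal R(\|\cdot\|).\tag{B.1}$$

**Part 1.** We use a dyadic rounding of the kind in Chakrabarty & Swamy (2019). For a length $m$, put $J=\lceil\log_2m\rceil$. Let $\mathcal W_m$ consist of the nonincreasing $w\in\mathbb R^m$ such that:

- $w_1=1$;
- every entry lies in $\{0,2^{-J},\dots,1/2,1\}$;
- $w$ is constant on each index range $2^{j-1}<i\le2^j$.

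Then $|\mathcal W_m|\le\binom{2J+1}{J}\le4^J\le4m^2$.

Let $s,v\in\mathbb R^m$ be nonnegative and nonincreasing, with $v_1=1$. We claim that some $w\in\mathcal W_m$ satisfies $w\le v$ and $\langle s,v\rangle\le8\langle s,w\rangle$.

Obtain $v'$ from $v$ by zeroing the entries below $1/m$, and pad all vectors with zeros. Since $\langle s,v-v'\rangle\le s_1\le\langle s,v'\rangle$, we have $\langle s,v'\rangle\ge\langle s,v\rangle/2$. Let $\pi(i)=2^{\lceil\log_2i\rceil}\in[i,2i-1]$. Let $w_i$ be $v'_{\pi(i)}$ rounded down to a power of two, leaving zero unchanged. Then $w\in\mathcal W_m$, $w\le v$, and
$$\langle s,w\rangle\ge\frac12\sum_is_iv'_{2i-1}\ge\frac12\sum_is_{2i-1}v'_{2i-1}\ge\frac14\langle s,v'\rangle\ge\frac18\langle s,v\rangle .$$

For each $w\in\mathcal W_{\min\{a,b\}}$, take the set of matrices with singular values $w$. For each $w\in\mathcal W_{ab}$, take the set of matrices whose sorted absolute entries are $w$. This gives at most $8(ab)^2$ sets.

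Fix a norm of either type. Let $s$ list the singular values of $g$, or its sorted absolute entries, respectively. Write $\|v\|$ for the norm of a matrix with profile $v$. By von Neumann's trace inequality or the rearrangement inequality, the set indexed by $w$ has support function $\langle s,w\rangle$ at $g$. For the same reason, $\|g\|_*=\langle s,v\rangle/\|v\|$ for some $v$ as above.

Such norms are monotone in the profile, so $w\le v$ implies $\|w\|\le\|v\|$. By (B.1),
$$\|g\|_*\le\frac{8\langle s,w\rangle}{\|v\|}\le8\,\mathcal R(\|\cdot\|).$$

**Part 2.** Take a $1/(3R)$-net of the Frobenius unit sphere with at most $(1+6R)^{ab}$ points. Use the set $\{v,-v\}$ for each net point $v$.

Fix a norm of distortion at most $R$. Choose $u$ with $\|u\|_F=1$ and $\langle g,u\rangle=\|g\|_*\|u\|$. The nearest net point $v$ satisfies $\|u-v\|\le\|u\|/3$. By (B.1),
$$\tfrac23\|g\|_*\|u\|\le\langle g,v\rangle\le\|v\|\,\mathcal R(\|\cdot\|)\le\tfrac43\|u\|\,\mathcal R(\|\cdot\|).\qquad∎$$

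## Appendix C: Proofs of the Lower Bounds

### C.1 Proof of Theorem 3

We use the following result of Arjevani et al. (2023, Theorem 3 and its proof). There is a universal $c_1>0$ such that, whenever $T\ge\sigma^2/(\Delta\Lambda)$, there are a dimension $m$ and a random function $\phi$ on $\mathbb R^m$ with these properties:

- $\nabla\phi$ is $\Lambda$-Lipschitz, and $\phi(0)-\inf\phi\le\Delta$;
- $\phi$ has an unbiased gradient oracle of variance at most $\sigma^2$;
- after $T$ queries, any randomized algorithm outputs $\hat y$ with $\|\nabla\phi(\hat y)\|_2\ge c_1(\Delta\Lambda\sigma^2/T)^{1/4}$ with probability at least $1/2$.

**A subspace that is hard for all three geometries.** We follow the random-section method of Figiel et al. (1977). Suppose $ab\ge3000m$. We construct an $m$-dimensional space of matrices on which
$$\|g\|_{k*}\ge\sqrt{d_k}\,\|g\|_F/24\qquad\text{for all three }k.\tag{C.1}$$

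Let $G$ be an $a'\times b'$ standard Gaussian matrix. Then $\mathbb E\|G\|_F\ge\sqrt{2a'b'/\pi}$ and $\mathbb E\|G\|_{\rm sp}\le\sqrt{a'}+\sqrt{b'}$. Since $\|G\|_F^2\le\|G\|_{\rm nuc}\|G\|_{\rm sp}$, Cauchy–Schwarz gives
$$\mathbb E\|G\|_{\rm nuc}\ge\frac{(\mathbb E\|G\|_F)^2}{\mathbb E\|G\|_{\rm sp}}\ge\frac1\pi\sqrt{\min\{a',b'\}\,a'b'} .$$
Each dual norm in Table 1 is a sum of nuclear norms of equal blocks. Hence $\mathbb E\|G\|_{k*}\ge\sqrt{d_kab}/\pi$ for an $a\times b$ standard Gaussian matrix.

Let $\Gamma:\mathbb R^m\to\mathbb R^{a\times b}$ have independent standard Gaussian coefficients. The norm $\|\cdot\|_{k*}$ is $\sqrt{d_k}$-Lipschitz. For a fixed unit vector $y$, Gaussian concentration gives
$$\mathbb P\big(\|\Gamma y\|_{k*}<\tfrac14\sqrt{d_kab}\big)\le e^{-ab(1/\pi-1/4)^2/2}\le e^{-ab/500}.$$
Also $\|\Gamma\|_{2\to F}\le3\sqrt{ab}$, except with probability $e^{-ab/2}$.

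Take a $1/24$-net of the unit sphere with at most $49^m$ points. Since $3\cdot49^me^{-ab/500}+e^{-ab/2}<1$, some $\Gamma$ satisfies the operator-norm bound and all three lower bounds on the net. For every unit $y$, it then satisfies
$$\|\Gamma y\|_{k*}\ge\Big(\frac14-\frac3{24}\Big)\sqrt{d_kab}\ge\frac{\sqrt{d_k}}{24}\|\Gamma y\|_F .$$
Thus $\Gamma$ is injective and its range satisfies (C.1).

**The instance.** For each layer, let $V_\ell$ be a linear isometry onto such a subspace. Draw independent hard functions $\phi_\ell$ with parameters $(\Delta_\ell,\Lambda_\ell,\sigma_\ell)$. Set $\mathbf x_0=0$ and
$$f(\mathbf x)=\sum_\ell\phi_\ell(V_\ell^\top\mathbf x^\ell),$$
and map each oracle answer through $V_\ell$. The gaps and variances are preserved. Moreover,
$$\|\nabla_\ell f(\mathbf x)-\nabla_\ell f(\mathbf y)\|_{k*}\le\sqrt{d_{\ell k}}\,\Lambda_\ell\|\mathbf x^\ell-\mathbf y^\ell\|_F\le d_{\ell k}\Lambda_\ell\|\mathbf x^\ell-\mathbf y^\ell\|_k .$$

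An algorithm for $f$ yields an algorithm for $\phi_\ell$ by simulating the other layers. So, by (C.1), each layer satisfies with probability at least $1/2$
$$\|\nabla_\ell f(\hat{\mathbf x})\|_{k_\ell*}\ge\frac{c_1}{24}A_\ell,\qquad A_\ell=\left(\frac{\Delta_\ell L_{\ell k_\ell}\nu_{\ell k_\ell}^2}{T}\right)^{1/4}.$$
The fraction of $\sum_\ell A_\ell$ carried by these layers lies in $[0,1]$ and has mean at least $1/2$. It is therefore at least $1/4$ with probability at least $1/3$. Take $c_0=c_1/96$. ∎

### C.2 Proof of Proposition 1

Let $A_1=e_1e_1^\top$ and $A_2=\mathbf 1\mathbf 1^\top/a^{3/2}$. Their nuclear and $\ell_1$ norms are $(1,1)$ and $(a^{-1/2},a^{1/2})$, respectively.

Consider $f(x)=\psi(y)$ with $y=\langle A_i,x\rangle$, where $\psi'$ is $1$-Lipschitz. Its smoothness constant in geometry $k$ is at most $\|A_i\|_{k*}^2$, so both smoothness requirements hold. For both $i$, the maximum in the proposition equals $|\psi'(y)|$.

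The momentum is always a multiple of $A_i$. Hence a step of size $\eta$ in geometry $k$ changes $y$ by $0$ or $\pm\eta\|A_i\|_{k*}$. Under either assignment, one of the two matrices has some increment $s$, and the other has increment $s\sqrt a$. Put $\gamma=a^{1/4}/(2\sqrt T)\le1/2$.

If $s\le1/(2\gamma T)$, use the matrix with increment $s$. Let $\psi'$ equal $-\gamma$ for $y\le1/(2\gamma)$, then rise to zero with slope one, and then stay at zero. The gap is $(1+\gamma^2)/2\le1$. Every iterate has $y\le sT\le1/(2\gamma)$, so $|\psi'(y)|=\gamma$.

Otherwise $s\sqrt a>\sqrt a/(2\gamma T)=2\gamma$. Use the other matrix with $\psi(y)=(y-\gamma)^2/2$, whose gap is at most $1$. Every iterate has $y\in s\sqrt a\,\mathbb Z$, so $|\psi'(y)|=|y-\gamma|\ge\gamma$. ∎
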